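\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\RCD}{\mathsf{RCD}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\capa}{\mathrm{Cap}}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ical}{\mathcal I}
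\newcommand{\Lcal}{\mathcal L}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A converse to the Bakry--\'Emery theorem\\ for singular weights on $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We classify the weighted Euclidean spaces that satisfy the Bakry--\'Emery
gradient estimate. Let $\mu$ be a Radon measure on $\R^n$, and consider the heat
semigroup of the energy $\int|\nabla f|^2d\mu$, where $\nabla$ is a closed extension of
the classical gradient that obeys the chain rule. For $K\in\R$ and $N\in[n,\infty]$, we
prove that $\BE(K,N)$ holds if and only if
\begin{itemize}
\item $\mu$ is carried by countably many disjoint open convex sets, on each of which it
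has a positive locally Lipschitz density with $\Ric_N\ge K$ in the sense of distributions;
\item the domain of the energy is the direct sum of the weighted Sobolev spaces of these
sets.
\end{itemize}
Neither regularity of $\mu$ nor the Sobolev-to-Lipschitz property is assumed. For
continuous weights, the bound $\Ric_N\ge K$ off a zero set of null $(1,2)$-capacity
implies $\BE(K,N)$. We show that this implication fails for some bounded weights that are
discontinuous at a single point.
\end{abstract}

{\small\noindent\textit{Keywords---} Bakry--\'Emery gradient estimate, log-concave
measure, singular weight, capacity}

\section{Introduction}
Let $\mu=e^{-V}dx$ on $\R^n$ with a smooth potential $V$, and let $T_t$ be the semigroup
generated by $L=\Delta-\nabla V\cdot\nabla$. By the theory of Bakry and \'Emery
\cite{BE85}, two properties are equivalent for $K\in\R$ and $N\in[n,\infty]$:
\begin{itemize}
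\item the curvature bound
\begin{equation}\tag*{$\Ric_N\ge K$}
D^2V-\frac{DV\otimes DV}{N-n}\ge K\,\mathrm{Id}\,;
\end{equation}
\item the gradient estimate, for all $t>0$ and all $u$ in the domain of the energy,
\begin{equation}\tag*{$\BE(K,N)$}
|\nabla T_tu|^2+\frac{1-e^{-2Kt}}{NK}(LT_tu)^2\le e^{-2Kt}\,T_t|\nabla u|^2
\qquad\mu\text{-a.e.}
\end{equation}
\end{itemize}
The terms containing $N$ vanish for $N=\infty$, and the coefficient of $(LT_tu)^2$ is
$2t/N$ for $K=0$. For $N=n$, the curvature bound means $DV=0$ and $K\le0$.

Suzuki and Tashiro \cite{ST25} showed that a singular potential can destroy this
equivalence. The Dyson weight $w_\beta=\prod_{i<j}|x_i-x_j|^\beta$ has $\Ric_\infty\ge0$
away from its zeros for every $\beta>0$, but it satisfies $\BE(0,\infty)$ only for
$\beta\ge1$. In that range its zero set has null $(1,2)$-capacity, and the Sobolev space
splits over the $n!$ Weyl chambers. This leads to the general question of which singular
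weights satisfy the gradient estimate.

We answer the question on $\R^n$: a splitting into convex chambers is the only
possibility. The following definition covers both rough measures and different boundary
behaviours at the singular set.

\begin{definition}[Sobolev space over a measure]\label{def:sob}
Let $\mu\ne0$ be a Radon measure on $\R^n$. A \emph{Sobolev space over $\mu$} is a linear
subspace $\Fcal\subset L^2(\mu)$ with a closed linear operator
$\nabla:\Fcal\to L^2(\mu;\R^n)$ such that
\begin{itemize}
\item $C_c^\infty(\R^n)\subset\Fcal$, and $\nabla$ is the classical gradient on
$C_c^\infty(\R^n)$;
\item $\Phi(f)\in\Fcal$ and $\nabla\Phi(f)=\Phi'(f)\nabla f$ whenever $f\in\Fcal$,
$\Phi\in C^1(\R)$, $\Phi(0)=0$ and $\Phi'$ is bounded.
\end{itemize}
We write $\Ecal(f,g)=\int\nabla f\cdot\nabla g\,d\mu$, denote the generator of
$(\Ecal,\Fcal)$ by $L$, and put $T_t=e^{tL}$.
\end{definition}

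A Sobolev space over $\mu$ exists exactly when the classical gradient is closable. The
smallest one is then the closure $H^{1,2}(\R^n,\mu)$ of $C_c^\infty(\R^n)$, which is the
space used in \cite{ST25}. For a second example, let $G\subset\R^n$ be open, let $V$ be
locally bounded on $G$, and suppose that $\mu=\1_Ge^{-V}dx$ is Radon on $\R^n$. Then
\[
W^{1,2}(G,\mu)=\{f\in W^{1,2}_{\rm loc}(G): f,\ |Df|\in L^2(\mu)\}
\]
is a Sobolev space over $\mu$ with $\nabla=D$. Here and below, $D$ denotes the
distributional derivative.

\begin{theorem}\label{thm:main}
Let $\Fcal$ be a Sobolev space over a Radon measure $\mu$ on $\R^n$, and let $K\in\R$,
$N\in[n,\infty]$. Then $\BE(K,N)$ holds if and only if $\mu=\1_\Rcal e^{-V}dx$ for an open
set $\Rcal$ and a locally Lipschitz function $V:\Rcal\to\R$ such that
\begin{itemize}
\item[\rm(a)] every connected component of $\Rcal$ is convex;
\item[\rm(b)] $\Ric_N\ge K$ on $\Rcal$ in the sense of distributions;
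\item[\rm(c)] $\Fcal=W^{1,2}(\Rcal,\mu)$ and $\nabla=D$.
\end{itemize}
\end{theorem}

We call the components of $\Rcal$ \emph{chambers}. The ``if'' part is classical on each
chamber. The content of the theorem is the converse, in which the density of $\mu$ is not
known in advance to be positive on any open set.

\begin{corollary}\label{cor:irr}\
\begin{itemize}
\item[\rm(i)] Let $\Fcal$ be a Sobolev space over $\mu$ whose semigroup is irreducible.
Then $\BE(K,\infty)$ holds if and only if $e^{K|x|^2/2}\mu$ has a log-concave density and
$\Fcal=H^{1,2}(\R^n,\mu)$.
\item[\rm(ii)] Let $G\subset\R^n$ be any nonempty connected open set. Its Neumann heat
semigroup satisfies $\BE(K,\infty)$ for some $K$ if and only if $G$ is a subset of full
measure of an open convex set $\Omega$ with $W^{1,2}(G)=W^{1,2}(\Omega)$.
\end{itemize}
\end{corollary}

\paragraph{Idea of the proof.}
We show that the Gaussian tilt $e^{-\lambda|x-a|^2/2}\mu$ satisfies
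$\BE(K+\lambda,\infty)$. On each ergodic component, the tilted measure then has covariance
at most $(K+\lambda)^{-1}$. This bounds the Hessian of the logarithm of the Gaussian
convolutions of the component, and letting $\lambda\to\infty$ gives the chambers.

The difficulty is the first assertion. The gradient estimate provides an intrinsic
Hessian, and we need to know that linear functions have zero Hessian in this sense. They
need not lie even locally in the domain of $L$, and a singular part of their Hessian could
be carried by a $\mu$-null set. We express the absence of such a part as a Rellich identity
(Proposition~\ref{prop:rellich}) and prove it in two stages. Where the gradients of $n$
functions in the domain of $L$ form a frame, it follows from a div--curl argument. We then
show that a gradient field has no flux through the set where all frames degenerate. To do
so, we transport functions oscillating at scale $\sqrt\epsilon$ along the field and smooth
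them by the heat flow for a time of order $\epsilon$. The resulting frames are uniformly
nondegenerate on most of the space, and they change along the field at a rate that is
bounded in $L^2$ independently of $\epsilon$. The mass on which they degenerate within
time $\tau$ is therefore $O(\tau^2)$, whereas a nonzero flux would give order $\tau$.

Several ingredients have earlier sources. The Hessian comes from Savar\'e's form
\cite{Sav14} of Bakry's self-improvement argument. The first stage follows the pattern of
Reshetnyak's proof of Liouville's theorem \cite{Res67}. The second stage uses a gradient
version of the commutator estimate of Ambrosio and Trevisan \cite{AT14}, which goes back to
\cite{DL89}. Changing the measure to exploit a weak Hessian bound is a known device on
$\RCD$ spaces, see \cite{Ket15}. The link between covariances of tilts and log-concavity
is familiar from \cite{BL76} and from stochastic localisation \cite{Eld13}.

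\paragraph{$(1,2)$-capacity vs convexity.}
For the Dyson weight, null $(1,2)$-capacity of the singular set is exactly the condition
under which the curvature bound gives the gradient estimate \cite{ST25}. The next theorem
shows how far this criterion extends. We write $\capa(\Scal)=0$ if, for every compact
$C\subset\Scal$, there are functions of arbitrarily small $H^{1,2}(\R^n,\mu)$-norm that are
at least $1$ near $C$.

\begin{theorem}\label{thm:cap}
Let $\mu=w\,dx$, $\Fcal=H^{1,2}(\R^n,\mu)$, $\Scal=\{w=0\}$, and $V=-\log w$ on
$\R^n\setminus\Scal$.
\begin{itemize}
\item[\rm(i)] Let $w\ge0$ be continuous and not identically zero, and let
$N\in[n,\infty]$. Then $\BE(K,N)$ holds if and only if $V$ is locally Lipschitz,
$\Ric_N\ge K$ on $\R^n\setminus\Scal$, and $\Fcal=W^{1,2}(\R^n\setminus\Scal,\mu)$. The last
condition holds if $\capa(\Scal)=0$.
\item[\rm(ii)] There is a bounded weight $w$ on $\R^2$, continuous except at the origin,
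such that $\Scal$ is closed, $\capa(\Scal)=0$, $V$ is $C^2$ with $\Ric_3\ge0$ off $\Scal$,
and $\BE(K,\infty)$ fails for every $K\in\R$. With $\Ric_\infty\ge0$ in place of
$\Ric_3\ge0$, the set $\Scal$ can be a half-line.
\end{itemize}
\end{theorem}

\paragraph{Relation to $\RCD$ theory.}
The passage from $\BE$ to $\RCD$ in \cite{AGS15,EKS15} assumes the Sobolev-to-Lipschitz
property. Picerni \cite{Pic26} recently removed the volume growth assumption from it while
keeping that property. The property cannot simply be omitted \cite{Hon18,ST25}, and it also
appears in the criterion of Honda and Sun for almost smooth spaces \cite{HS25}.

The closest earlier converse results that we know are the following. Han \cite{Han20}
derived semiconvexity of the potential and convexity of the domain from the
optimal-transport curvature conditions. Wang \cite{Wan09} recovered the second fundamental
form of a smooth boundary from the gradient of the Neumann semigroup. Lipschitz--volume
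rigidity \cite{LPQ26} is a related statement for non-collapsed $\RCD$ spaces.
Theorem~\ref{thm:main} starts from the gradient estimate alone, allows arbitrary weights and
supports, and includes $N=\infty$.

\paragraph{Comparison with the Dyson Brownian motion.}
The transition at $\beta=1$ found in \cite{ST25} is an instance of
Theorem~\ref{thm:cap}(i). Theorem~\ref{thm:main} also applies to every other Sobolev space
over $w_\beta\,dx$, and it shows that $\BE(K,\infty)$ is possible only if the particles keep
their order. See Remark~\ref{rmk:dyson}.

\section{\texorpdfstring{$\BE(K,N)$}{BE(K,N)} holds on convex chambers}
\subsection{Sobolev spaces}
Fix a radially nonincreasing $\chi\in C_c^\infty(\R^n)$ that equals $1$ on the unit ball,
and put $\chi_k=\chi(\cdot/k)$.

We record some elementary consequences of Definition~\ref{def:sob}. By polarisation, the
bounded elements of $\Fcal$ form an algebra on which the Leibniz rule holds. Polynomial
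approximation gives the chain rule for smooth functions of several bounded elements. The
gradient is \emph{local}: $\nabla f=0$ a.e.\ on $\{f=c\}$. This follows from closedness by
taking $\Phi_k\to0$ with $\Phi_k'\to\1_{\{c\}}$ boundedly. Truncation and multiplication by
$\chi_k$ show that the bounded, compactly supported elements are dense in $\Fcal$ for the
graph norm. Finally, $(\Ecal,\Fcal)$ is a strongly local Dirichlet form with carr\'e du
champ $|\nabla f|^2$.

\begin{proposition}\label{prop:dense}
Let $\Omega$ be open and convex, let $V-K|x|^2/2$ be convex on $\Omega$, and let
$\mu=\1_\Omega e^{-V}dx$. Then $H^{1,2}(\R^n,\mu)=W^{1,2}(\Omega,\mu)$.
\end{proposition}

\begin{proof}
Assume $0\in\Omega$, and let $f\in W^{1,2}(\Omega,\mu)$ be bounded with bounded support.
The function $V$ is bounded below on bounded sets. Its semiconvexity therefore gives
$V(\theta x)\le V(x)+C$ for $\theta\in[\frac12,1)$ and $x$ in a bounded part of $\Omega$.
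Hence the functions $f(\theta\,\cdot)$ are bounded in $W^{1,2}(\Omega,\mu)$ and converge
weakly to $f$ as $\theta\uparrow1$. Each of them lies in
$W^{1,2}_{\rm loc}(\theta^{-1}\Omega)$, and $\theta^{-1}\Omega\supset\overline\Omega$. Since
$e^{-V}$ is bounded on bounded sets, cutting off and mollifying shows that
$f(\theta\,\cdot)\in H^{1,2}(\R^n,\mu)$. A closed subspace is weakly closed, so
$f\in H^{1,2}(\R^n,\mu)$.
\end{proof}

\subsection{The proof of the ``if'' part of Theorem~\ref{thm:main}}
By (c), the semigroup is the direct sum of the semigroups of the chambers. So we may assume
that $\Rcal=\Omega$ is convex. Exhaust $\Omega$ by an increasing sequence of smooth convex
domains $\Omega_k\Subset\Omega$. Let $V_k$ be a mollification of $V$ with $|V_k-V|\le1/k$ on
$\Omega_k$. By Jensen's inequality, $V_k$ satisfies $\Ric_N\ge K$ there.

On a convex boundary, a smooth function $u$ with zero normal derivative satisfies
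$\partial_\nu|\nabla u|^2\le0$ for the outer normal $\nu$. Thus Bochner's formula and the
usual interpolation give $\BE(K,N)$ for the Neumann semigroup $T^k_t$ of
$(\Omega_k,e^{-V_k})$. These energies converge in the sense of Mosco to the energy on
$W^{1,2}(\Omega,\mu)$: restrictions are recovery sequences, and the lower bound follows
from weak lower semicontinuity on each fixed $\Omega_k$. Hence $T^k_tu\to T_tu$ in $L^2$,
and the gradients and time derivatives converge weakly. We integrate $\BE(K,N)$ against
$0\le\phi\in C_c(\Omega)$, move $T_t^k$ onto $\phi$ on the right-hand side, and let
$k\to\infty$. This gives $\BE(K,N)$ for $T_t$. \qed

\section{\texorpdfstring{$\BE(K,\infty)$}{BE(K,infinity)} implies a Rellich identity}
In this section and the next, $\Fcal$ is a Sobolev space over $\mu$ that satisfies
$\BE(K,N)$, and hence $\BE(K,\infty)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

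\subsection{The intrinsic Hessian}
For $\phi\in C_c^\infty(\R^n)$, the gradient estimate gives
\begin{equation}\label{eq:cons}
\Bigl|\int\phi\,(T_t\chi_k-\chi_k)\,d\mu\Bigr|
=\Bigl|\int_0^t\Ecal(\phi,T_s\chi_k)\,ds\Bigr|
\le\|\nabla\phi\|_1\|\nabla\chi_k\|_\infty\int_0^te^{-Ks}ds .
\end{equation}
Letting $k\to\infty$, we get $T_t1=1$. Define
\begin{gather*}
\Lcal=\{f\in\Fcal: f,\ |\nabla f|\in L^\infty\},\qquad
\Lcal_c=\{f\in\Lcal:\supp f\text{ is compact}\},\\
\Tcal=\Lcal\cap\Dcal(L),\qquad \Tcal_0=\{u\in\Tcal: Lu\in\Fcal\cap L^\infty\}.
\end{gather*}
We use two published results.
\begin{itemize}
\item By \cite[Cor.\ 2.3]{AGS15}, for $f\in L^2\cap L^\infty$ and $0<t\le1$,
\begin{equation}\label{eq:reg}
\|\nabla T_tf\|_\infty\le C_K\,t^{-1/2}\|f\|_\infty .
\end{equation}
By the same result, for $u,\phi\in\Tcal_0$ with $\phi\ge0$,
\[
\int\Bigl[\tfrac12|\nabla u|^2L\phi-\phi\,\nabla u\cdot\nabla Lu\Bigr]d\mu
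\ge\int\Bigl[K|\nabla u|^2+\tfrac1N(Lu)^2\Bigr]\phi\,d\mu .
\]
\item By \cite[Lem.\ 3.2, Thm.\ 3.4]{Sav14}, for $f,g,h\in\Tcal_0$ we have
$\nabla f\cdot\nabla g\in\Fcal$, and
\[
H[f](g,h)=\tfrac12\bigl[\nabla g\cdot\nabla(\nabla f\cdot\nabla h)
+\nabla h\cdot\nabla(\nabla f\cdot\nabla g)
-\nabla f\cdot\nabla(\nabla g\cdot\nabla h)\bigr]
\]
satisfies $|H[f](g,h)|^2\le\gamma_f|\nabla g|^2|\nabla h|^2$, where $\gamma_f\ge0$ and
$\int\gamma_f\,d\mu\le\|Lf\|_2^2-K\|\nabla f\|_2^2$.
\end{itemize}
The second result is stated for conservative quasi-regular forms. It applies here because
every Dirichlet form on a separable $L^2$-space is isomorphic to a regular one
\cite[Appendix A.4]{FOT11}. The isomorphism preserves products, the $L^p$-norms and the
energy, and hence all the hypotheses and conclusions above.

For $0<\epsilon\le\frac12$, put
\[
M_\epsilon=\frac1\epsilon\int_\epsilon^{2\epsilon}T_t\,dt .
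\]
By \eqref{eq:reg} and $LM_\epsilon=(T_{2\epsilon}-T_\epsilon)/\epsilon$, this operator maps
$L^2\cap L^\infty$ into $\Tcal_0$. It converges strongly to the identity on $\Fcal$ and on
$\Dcal(L)$, and $\|\nabla M_\epsilon f\|_\infty\le e^{|K|}\|\nabla f\|_\infty$. In
particular, $\Tcal_0$ is dense in both spaces, and $\Lcal_c$ is dense in $\Fcal$.

Take a countable $\mathbb Q$-linear subspace of $\Tcal_0$ that is dense in $\Fcal$. At
a.e.\ point, the gradients of its elements are dense in $\R^n$. So the bound on $H[f]$
defines a symmetric matrix field $\Hess f$ with $H[f](g,h)=\Hess f(\nabla g,\nabla h)$, and
$\Hess$ extends to a bounded linear map from $\Dcal(L)$ to $L^2(\mu;\R^{n\times n})$.
Approximation by $M_\epsilon$ gives, for $f,g\in\Tcal$,
\begin{equation}\label{eq:leib}
\nabla f\cdot\nabla g\in\Fcal,\qquad
\nabla(\nabla f\cdot\nabla g)=\Hess f\,\nabla g+\Hess g\,\nabla f .
\end{equation}
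After an integration by parts, it also gives, for $u\in\Tcal$ and
$0\le\phi\in\Fcal\cap L^\infty$,
\begin{equation}\label{eq:boch}
\begin{aligned}
B(u,\phi)&:=\int\bigl[Lu\,(\phi Lu+\nabla u\cdot\nabla\phi)
-\Hess u(\nabla u,\nabla\phi)\bigr]d\mu\\
&\ge\int\Bigl[K|\nabla u|^2+\tfrac1N(Lu)^2\Bigr]\phi\,d\mu .
\end{aligned}
\end{equation}

The rest of this section proves the following identity.

\begin{proposition}\label{prop:rellich}
For $u\in\Tcal$, $e\in\R^n$ and $\phi\in\Fcal$,
\[
\Lambda(\phi):=\int\bigl[(e\cdot\nabla u)(\phi Lu+\nabla u\cdot\nabla\phi)
+\phi\Hess u(\nabla u,e)\bigr]d\mu=0 .
\]
\end{proposition}

We fix $u$ and $e$, and write $q=e\cdot\nabla u$. Note that $\Lambda$ is a bounded linear
functional on $\Fcal$.

\subsection{The identity where gradients form a frame}
\begin{lemma}\label{lem:frame}
Let $v_1,\dots,v_n\in\Tcal$ and $J=\det(\nabla v_1,\dots,\nabla v_n)$. Then
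$J^2\in\Fcal\cap L^\infty$, and $\Lambda(\phi J^2)=0$ for every bounded, compactly
supported $\phi\in\Fcal$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:leib}, because
$J^2=\det(\nabla v_k\cdot\nabla v_l)$.

\medskip
{\it Step 1. The measure $J\mu$ has a Sobolev density.}
Let $X_k=\nabla v_k\cdot\nabla$. Take a bounded, compactly supported $g_1\in\Fcal$ and
$g_2,\dots,g_n\in\Tcal$. Expand $\det(X_kg_j)=\sum_kA_kX_kg_1$ in cofactors $A_k$.
Integration by parts gives
\[
\int\det(X_kg_j)\,d\mu=-\int g_1\sum_k(X_kA_k+A_kLv_k)\,d\mu .
\]
By the antisymmetry of the determinant, second derivatives enter $\sum_kX_kA_k$ only
through the commutators
\[
(X_kX_l-X_lX_k)g_j=(\Hess v_l\,\nabla v_k-\Hess v_k\,\nabla v_l)\cdot\nabla g_j .
\]
So there is $F\in L^2(\mu)$, depending only on $v_1,\dots,v_n$, such that
\[
\Bigl|\int J\det(\nabla g_1,\dots,\nabla g_n)\,d\mu\Bigr|
\le\int|g_1|\,F\prod_{j\ge2}|\nabla g_j|\,d\mu .
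\]
By approximation with $M_\epsilon$, this holds for $g_2,\dots,g_n\in C_c^\infty(\R^n)$.
Choose them equal to any $n-1$ of the coordinates near $\supp g_1$. The Riesz
representation theorem then gives $b\in L^2(\mu;\R^n)$ with
\begin{equation}\label{eq:piola}
\int J\,\nabla g\,d\mu=-\int g\,b\,d\mu\qquad(g\in\Fcal).
\end{equation}
The distributional gradient of $J\mu$ is thus a Radon measure, so $J\mu$ is absolutely
continuous. Countably many sets of the form $\{J\ne0\}$ cover $\mu$-almost all of $\R^n$,
as one sees by taking $v_j=M_\epsilon(\chi_kx_j)$. Hence $\mu=w\,dx$ with
$w\in L^1_{\rm loc}$.

Put $\sigma=Jw$. Applying \eqref{eq:piola} to $g\in C_c^\infty$ and to $fg$, we find that
$\sigma$ and $f\sigma$ lie in $W^{1,1}_{\rm loc}(\R^n)$ for every bounded $f\in\Fcal$, with
\begin{equation}\label{eq:sigma}
D\sigma=bw,\qquad D(f\sigma)=fD\sigma+\sigma\nabla f .
\end{equation}
In particular, $\rho=|\sigma|$ lies in $W^{1,1}_{\rm loc}(\R^n)$ and $|D\rho|\le|b|w$.

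\medskip
{\it Step 2. Localise to a set where $w$ is comparable to $1$.}
Call $\zeta=\eta\,\theta(\rho)$ a \emph{localiser} if $\theta\in C_c^\infty(0,\infty)$ and
$\eta\in\Fcal$ is bounded, compactly supported, and zero on $\{|J|\le c\}$ for some $c>0$.
On the set $A=\{\eta\ne0,\ \rho\in\supp\theta\}$, the weight $w=\rho/|J|$ is bounded above
and away from zero. Products of localisers are localisers, and so is
$\zeta/w=(\eta|J|)\,\theta(\rho)/\rho$.

Let $f\in\Fcal$ be bounded, or let $f=1$. We have
$\zeta f=(\theta(|\sigma|)/\sigma)\cdot(\eta f\sigma)$, and both factors are absolutely
continuous on almost every coordinate line. The product rule and \eqref{eq:sigma} give
\begin{equation}\label{eq:loc}
D\zeta=\theta(\rho)\nabla\eta+\eta\,\theta'(\rho)D\rho,\qquad
D(\zeta f)=fD\zeta+\zeta\nabla f .
\end{equation}
These derivatives vanish outside $A$. Hence $\zeta f$ belongs to the unweighted space
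$W^{1,2}(\R^n)$.

Next let $g\in\Tcal$. The field $Y=\eta w\nabla g$ satisfies $|Y|\le C\rho$, and its
distributional divergence is $w(\eta Lg+\nabla\eta\cdot\nabla g)\in L^1(dx)$. Let $Y_\delta$
and $\rho_\delta$ be mollifications with the same nonnegative kernel. Then
$|Y_\delta|\le C\rho_\delta$, so $\theta'(\rho_\delta)Y_\delta$ is uniformly bounded. We may
therefore pass to the limit in the product rule for $\Div(\theta(\rho_\delta)Y_\delta)$.
This gives
\begin{equation}\label{eq:div}
\Div(\zeta w\nabla g)=w\,(\zeta Lg+D\zeta\cdot\nabla g)\in L^2(dx).
\end{equation}

\medskip
{\it Step 3. Identify the Hessian.}
By \eqref{eq:div} for the localiser $\zeta^2/w$, the field $\zeta^2\nabla g$ has divergence
in $L^2(dx)$. By \eqref{eq:loc}, this field equals $\zeta D(\zeta g)-(\zeta g)D\zeta$, so
\[
\curl(\zeta^2\nabla g)=2D\zeta\wedge D(\zeta g)=D(\zeta^2)\wedge\nabla g\in L^2(dx).
\]
By Plancherel's theorem, $\zeta^2\nabla g\in W^{1,2}(\R^n;\R^n)$. Write $\partial_jg$ for
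the components of $\nabla g$, and define a matrix field $S_g$ on $\{\zeta\ne0\}$ by
\[
D_k(\zeta^2\partial_jg)=D_k(\zeta^2)\,\partial_jg+\zeta^2(S_g)_{jk}.
\]
The formula for the curl shows that $S_g$ is symmetric.

For $f,g\in\Tcal$, we differentiate $\zeta^4\nabla f\cdot\nabla g$ in two ways: as a product
of two $W^{1,2}$ fields, and by \eqref{eq:loc} and \eqref{eq:leib}. This gives
$S_f\nabla g+S_g\nabla f=\Hess f\,\nabla g+\Hess g\,\nabla f$ on $\{\zeta\ne0\}$. Thus the
expression $(S_f-\Hess f)(\nabla g,\nabla h)$, for $f,g,h\in\Tcal$, is antisymmetric in
$(f,g)$ and symmetric in $(g,h)$. Such an expression vanishes. Since
$\nabla v_1,\dots,\nabla v_n$ form a basis on $\{\zeta\ne0\}$, we obtain $S_f=\Hess f$
there. In particular,
\[
\zeta^2q\in W^{1,2}(\R^n),\qquad D(\zeta^2q)=qD(\zeta^2)+\zeta^2\Hess u\;e .
\]

\medskip
{\it Step 4. Remove the localiser.}
Test \eqref{eq:div}, for $g=u$ and the localiser $\phi\zeta$, against $\zeta^2q$. We get
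\[
\int\bigl[q\bigl(\phi\zeta^3Lu+\nabla u\cdot D(\phi\zeta^3)\bigr)
+\phi\zeta^3\Hess u(\nabla u,e)\bigr]d\mu=0 .
\]
Choose $0\le\theta_k\le1$ with $\theta_k\to1$ on $(0,\infty)$ and
$|s\theta_k'(s)|\le1/k$. Then
$|\eta\,\theta_k'(\rho)D\rho|\le|\eta||b|/(k|J|)\to0$ in $L^2(\mu)$. Hence
$\Lambda(\phi\eta^3)=0$.

Finally, replace $\phi$ by $\phi J^2$ and take $\eta=\chi_l\,\psi(kJ^2)$. Here $\chi_l=1$
near $\supp\phi$, and $\psi$ is smooth, zero near $0$, and equal to $1$ on $[1,\infty)$. By
the chain rule and locality, $J^2\psi(kJ^2)^3\to J^2$ in $\Fcal$ as $k\to\infty$. The lemma
follows.
\end{proof}

\subsection{Two estimates for oscillating functions}
\begin{lemma}\label{lem:comm}
Let $u\in\Tcal_0$ and $X=\nabla u\cdot\nabla$. There is a constant $C_u$ such that, for
$f\in\Fcal\cap L^\infty$ and $0<\epsilon\le\frac12$,
\[
\sqrt\epsilon\,\bigl\|\nabla(XM_\epsilon f-M_\epsilon Xf)\bigr\|_2\le C_u\|f\|_\infty .
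\]
\end{lemma}

\begin{proof}
Assume $\|f\|_\infty=1$. Put $v=T_tf$ and $r_t=XT_tf-T_tXf$. Then $r_t\in\Fcal$ for $t>0$.
As a curve in $L^2$, $r_t$ is continuous for $t\ge0$ and $C^1$ for $t>0$, and $r_0=0$. For
$g\in\Tcal$, integration by parts and \eqref{eq:leib} give
\begin{align*}
\int g\,\partial_tr_t\,d\mu+\Ecal(r_t,g)
&=\int g\,XLv\,d\mu+\Ecal(Xv,g)\\
&=\Ecal(v,gLu)+\Ecal(v,Xg)+\Ecal(Xv,g)\\
&=\int\bigl[2\Hess u(\nabla v,\nabla g)+g\,\nabla Lu\cdot\nabla v\bigr]d\mu=:\ell_t(g).
\end{align*}
By \eqref{eq:reg}, $|\ell_t(g)|\le C_ut^{-1/2}\|g\|_\Fcal$ for $t\le1$, and the identity
extends to all $g\in\Fcal$. Duhamel's formula
$\int r_tg\,d\mu=\int_0^t\ell_s(T_{t-s}g)\,ds$ yields
\[
\|r_t\|_2\le C_u\int_0^ts^{-1/2}(t-s)^{-1/2}ds=\pi C_u .
\]
Taking $g=r_t$ and enlarging $C_u$, we get
$\frac d{dt}\|r_t\|_2^2+\|\nabla r_t\|_2^2\le C_u/t$. Therefore
$\int_\epsilon^{2\epsilon}\|\nabla r_t\|_2^2\,dt$ is bounded independently of $\epsilon$.
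The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

We extend the operators to complex functions by linearity, and put
$m(a)=\int_1^2e^{-ta}dt$.

\begin{lemma}\label{lem:wkb}
For real $v\in\Tcal$, as $\epsilon\to0$,
\[
\sqrt\epsilon\,\nabla M_\epsilon\bigl(e^{\ii v/\sqrt\epsilon}-1\bigr)
-\ii\,m(|\nabla v|^2)\,e^{\ii v/\sqrt\epsilon}\,\nabla v\longrightarrow0
\quad\text{in }L^2(\mu).
\]
\end{lemma}

\begin{proof}
Fix $0\le a\in\Tcal$. For $0\le t\le2\epsilon$, let
$F_t=\exp(\ii v/\sqrt\epsilon-ta/\epsilon)-1\in\Dcal(L)$. By the chain rule,
\[
\|(\partial_t-L)F_t\|_2\le\epsilon^{-1}\bigl\||\nabla v|^2-a\bigr\|_2+C_{v,a}\,\epsilon^{-1/2}.
\]
Duhamel's formula and the spectral bound $\|\nabla T_sg\|_2\le s^{-1/2}\|g\|_2$ give
\[
\sqrt\epsilon\,\|\nabla(F_t-T_tF_0)\|_2
\le3\bigl\||\nabla v|^2-a\bigr\|_2+3C_{v,a}\sqrt\epsilon .
\]
Moreover,
$\sqrt\epsilon\,\nabla F_t=\ii e^{-ta/\epsilon}e^{\ii v/\sqrt\epsilon}\nabla v+O(\sqrt\epsilon)$
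in $L^2$. Average over $t\in[\epsilon,2\epsilon]$ and let $\epsilon\to0$. Then take
$a=M_\delta|\nabla v|^2$ and let $\delta\to0$.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:rellich}}
By density, it suffices to treat $\phi\in\Lcal_c$. For such $\phi$, the expression
$\Lambda(\phi)$ is continuous in $u\in\Dcal(L)$, so we may assume $u\in\Tcal_0$. By
polarisation with $\chi_k$, it is enough to prove $\Lambda(\phi^2)=0$.

Put $X=\nabla u\cdot\nabla$ and fix $\tau\in(0,1)$. Below, $C$ may depend on
$u,e,\phi,K,n$. It does not depend on $\tau$, nor on the number $\epsilon$ and the
functions $v_1,\dots,v_n\in\Tcal$, which will be chosen in Step~3.

\medskip
{\it Step 1. Transport oscillating functions.}
Let $f_1,\dots,f_{2n}\in\Dcal(L)$ be the real and imaginary parts of the functions
$e^{\ii v_j/\sqrt\epsilon}-1$. For $\delta>0$, solve
\[
\partial_sf_k^s=\delta Lf_k^s-Xf_k^s,\qquad f_k^0=f_k,\qquad 0\le s\le1 .
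\]
Since $\nabla u$ is bounded, the operator $\delta L-X$ with domain $\Dcal(L)$ generates an
analytic semigroup on $L^2$. Testing with $(\pm f_k^s-2)_+$ gives $|f_k^s|\le2$. Testing
with $f_k^s$ gives $\|f_k^s\|_2\le e^{\|Lu\|_\infty/2}\|f_k\|_2$ for every $\delta$.

Put $z_k=\sqrt\epsilon\,M_\epsilon f_k^s\in\Tcal$. This is a $C^1$ function of $s$ with
values in $\Fcal$, and
\[
(\partial_s+X)z_k=\sqrt\epsilon\,(XM_\epsilon-M_\epsilon X)f_k^s
+\delta\sqrt\epsilon\,LM_\epsilon f_k^s .
\]
Choose $\delta$, depending on $\epsilon$ and the $v_j$, so that the last term has
$\Fcal$-norm at most $1$. By \eqref{eq:reg} and Lemma~\ref{lem:comm},
\begin{equation}\label{eq:z}
\|\nabla z_k\|_\infty\le C,\qquad\|\nabla(\partial_s+X)z_k\|_2\le C .
\end{equation}

\medskip
{\it Step 2. Their determinant changes slowly.}
Let
\[
h_s=\det\sum_{k=1}^{2n}\nabla z_k\otimes\nabla z_k .
\]
By the Cauchy--Binet formula, $h_s$ is a finite sum of functions of the form $J^2$ in
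Lemma~\ref{lem:frame}. In particular, it is a fixed polynomial in the products
$\nabla z_k\cdot\nabla z_l$. By \eqref{eq:leib},
\begin{align*}
(\partial_s+X)(\nabla z_k\cdot\nabla z_l)
={}&\nabla(\partial_s+X)z_k\cdot\nabla z_l+\nabla z_k\cdot\nabla(\partial_s+X)z_l\\
&-2\Hess u(\nabla z_k,\nabla z_l).
\end{align*}
So \eqref{eq:z} gives $0\le h_s\le C$ and $\|(\partial_s+X)h_s\|_2\le C$.

\medskip
{\it Step 3. Choose the initial frame.}
By Lemma~\ref{lem:wkb}, as $\epsilon\to0$, the function $h_0$ converges in measure on
$\supp\phi$ to
\[
\det\sum_{j=1}^nm(|\nabla v_j|^2)^2\,\nabla v_j\otimes\nabla v_j .
\]
Let $v_j$ tend in $\Fcal$ to $\chi_lx_j$, where $\chi_l=1$ near $\supp\phi$. Then this
determinant tends in measure on $\supp\phi$ to the constant $c_0=m(1)^{2n}>0$. Define
\[
y_s=\phi\,(1-h_s/c_0).
\]
Since $0\le h_0\le C$, we can choose first the $v_j$ and then $\epsilon$ so that
$\|y_0\|_2\le\tau$.

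By Step~2, $|y_s|\le C|\phi|$ and $\|(\partial_s+X)y_s\|_2\le C$. Hence
\[
\frac d{ds}\|y_s\|_2^2=2\int y_s(\partial_s+X)y_s\,d\mu+\int y_s^2\,Lu\,d\mu
\le C\|y_s\|_2 ,
\]
and therefore
\begin{equation}\label{eq:y}
\|y_s\|_2\le C\tau\qquad(0\le s\le\tau).
\end{equation}

\medskip
{\it Step 4. The flux vanishes.}
The difference $\phi^2-y_s^2$ is the product of $h_s$ and a bounded, compactly supported
element of $\Fcal$. By Lemma~\ref{lem:frame}, $\Lambda(\phi^2)=\Lambda(y_s^2)$ for every
$s$. Writing $X=(\partial_s+X)-\partial_s$, we obtain
\begin{align*}
\Lambda(\phi^2)={}&\int y_s^2\bigl[qLu+\Hess u(\nabla u,e)\bigr]d\mu\\
&+2\int q\,y_s(\partial_s+X)y_s\,d\mu-\frac d{ds}\int q\,y_s^2\,d\mu .
\end{align*}
Average over $s\in[0,\tau]$. By \eqref{eq:y}, the first two terms are bounded by $C\tau$.
The average of the last term is bounded by
$\tau^{-1}\|q\|_\infty(\|y_0\|_2^2+\|y_\tau\|_2^2)\le C\tau$. Thus
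$|\Lambda(\phi^2)|\le C\tau$, and $\tau$ is arbitrary. \qed

\section{\texorpdfstring{$\BE(K,\infty)$}{BE(K,infinity)} forces convex chambers}
\subsection{Gaussian tilts}
For $W\in C^\infty(\R^n)$, put $\mu_W=e^{-W}\mu$. Let $\Fcal_W$ consist of those
$f\in L^2(\mu_W)$ such that $\chi_kf\in\Fcal$ for all $k$ and $|\nabla f|\in L^2(\mu_W)$,
where $\nabla f$ is defined by locality. This is a Sobolev space over $\mu_W$, and
$\Lcal_c$ is dense in it. We denote its generator by $L_W$ and its semigroup by $T_t^W$.

\begin{proposition}\label{prop:tilt}
Let $W=\frac\lambda2|x-a|^2$ with $\lambda>0$ and $a\in\R^n$. Then $\Fcal_W$ satisfies
$\BE(K+\lambda,\infty)$.
\end{proposition}

\begin{proof}
{\it Step 1. Compactly supported tilts.}
Let $U\in C_c^\infty(\R^n)$. Then $\Fcal_U=\Fcal$, $\Dcal(L_U)=\Dcal(L)$ and
$L_U=L-\nabla U\cdot\nabla$. Define $B_U$ as in \eqref{eq:boch}, with $L_U,\mu_U$ in place of
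$L,\mu$ and with the same operator $\Hess$. For $u\in\Tcal$,
$0\le\phi\in\Fcal\cap L^\infty$ and $\psi=\phi e^{-U}$, expanding the definitions gives
\begin{multline*}
B(u,\psi)-B_U(u,\phi)\\
=\int\bigl[(\nabla U\cdot\nabla u)(\psi Lu+\nabla u\cdot\nabla\psi)
+\psi\Hess u(\nabla u,\nabla U)\bigr]d\mu .
\end{multline*}
Apply Proposition~\ref{prop:rellich} to the $j$-th coordinate vector and the function
$\psi\,\partial_jU$, and sum over $j$. This shows that the right-hand side equals
$-\int\psi\,D^2U(\nabla u,\nabla u)\,d\mu$. By \eqref{eq:boch},
\begin{equation}\label{eq:bochU}
B_U(u,\phi)\ge\int\bigl[K|\nabla u|^2+D^2U(\nabla u,\nabla u)\bigr]\phi\,d\mu_U .
\end{equation}

Let $f,\phi\in\Lcal_c$ with $\phi\ge0$. Iterate the formula
\[
T^U_tf=T_tf-\int_0^tT_{t-s}(\nabla U\cdot\nabla T_s^Uf)\,ds .
\]
By \eqref{eq:reg}, on a bounded time interval the gradient of the $k$-th term of the
resulting series has $L^\infty$-norm at most $C^{k+1}/\Gamma(1+k/2)$. So $T_t^Uf\in\Tcal$ for
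$t>0$, and its gradient is bounded locally uniformly in $t\ge0$. Consequently
\[
\Psi(s)=\int T_s^U\phi\;|\nabla T_{t-s}^Uf|^2\,d\mu_U
\]
is continuous on $[0,t]$. Integration by parts and \eqref{eq:leib} give
$\Psi'(s)=2B_U(T^U_{t-s}f,T_s^U\phi)$ on $(0,t)$.

\medskip
{\it Step 2. Pass to the quadratic tilt.}
Let $\mathbb B_R$ be the ball of radius $R$ about $a$, with $R$ so large that
$\mathbb B_{R/2}$ contains the supports of $f$ and $\phi$. Take
$U=W\chi((\cdot-a)/R)$. Then $U=W$ on $\mathbb B_R$, and $|D^2U|\le C\lambda$ uniformly in
$R$. By \eqref{eq:bochU} and Gronwall's lemma for $\Psi$,
\begin{equation}\label{eq:approxBE}
\begin{aligned}
\int\phi\,|\nabla T_t^Uf|^2d\mu_W\le{}&e^{-2(K+\lambda)t}\int T_t^U\phi\;|\nabla f|^2d\mu_W\\
&+C\int_0^t\!\!\int_{\R^n\setminus\mathbb B_R}|\nabla T_s^Uf|^2d\mu_U\,ds ,
\end{aligned}
\end{equation}
where $C$ does not depend on $R$.

Suppose that $g_s$ solves the heat equation of $\mu_U$ near the support of a smooth
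cut-off $\xi$, and that $\xi g_0=0$. Testing with $\xi^2g_s$ gives
\[
\int\xi^2g_t^2\,d\mu_U+\int_0^t\!\!\int\xi^2|\nabla g_s|^2d\mu_U\,ds
\le4\int_0^t\!\!\int|\nabla\xi|^2g_s^2\,d\mu_U\,ds .
\]
We use this twice, with $|\nabla\xi|\le C/R$. First take $g_s=T_s^Uf$, with $\xi=0$ on
$\mathbb B_{R/2}$ and $\xi=1$ outside $\mathbb B_R$. This shows that the last term of
\eqref{eq:approxBE} is $O(R^{-2})$. Next take $g_s=T_s^Uf-T_s^Wf$, with $\xi=1$ on
$\mathbb B_{R/2}$ and $\supp\xi\subset\mathbb B_R$. This shows that $T_t^Uf\to T_t^Wf$ in
$L^2_{\rm loc}(\mu)$ as $R\to\infty$, and likewise for $\phi$.

The gradients $\nabla T_t^Uf$ are bounded in $L^2_{\rm loc}(\mu)$, so by closedness they
converge weakly to $\nabla T^W_tf$. Letting $R\to\infty$ in \eqref{eq:approxBE} proves the
gradient estimate for $f\in\Lcal_c$. It extends to $\Fcal_W$ by density.
\end{proof}

\subsection{The proof of the ``only if'' part of Theorem~\ref{thm:main}}
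{\it Step 1. Invariant sets.}
Let $\Ical$ be the family of Borel sets $E$ such that $\1_E\chi_k\in\Fcal$ for all $k$. By
locality, $\nabla(\1_E\chi_k)=\1_E\nabla\chi_k$. The Leibniz rule and closedness show that
$\Ical$ is a $\sigma$-field and that, for every $W$,
\begin{equation}\label{eq:mult}
gf\in\Fcal_W,\qquad\nabla(gf)=g\nabla f
\end{equation}
for $f\in\Fcal_W$ and bounded $\Ical$-measurable $g$. Conversely, the chain rule shows that
a function with zero gradient is $\Ical$-measurable. So the kernel of $\nabla$ in $\Fcal_W$
is $L^2(\Ical,\mu_W)$, and $\Pi=\lim_{t\to\infty}T_t^W$ is the orthogonal projection onto
it.

Let $W=\frac\lambda2|x-a|^2$ with $\lambda>|K|$. By Proposition~\ref{prop:tilt}, for
$f\in\Fcal_W$,
\begin{equation}\label{eq:poinc}
\int(f-\Pi f)^2d\mu_W=2\int_0^\infty\!\!\int|\nabla T_t^Wf|^2d\mu_W\,dt
\le\frac1{K+\lambda}\int|\nabla f|^2d\mu_W .
\end{equation}
Since $K+\lambda>0$, we may also let $t\to\infty$ in \eqref{eq:cons} for $T_t^W$. This gives
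$\Pi\chi_k\uparrow1$ a.e. The sets $\{\Pi\chi_k>\frac12\}$ belong to $\Ical$ and have finite
$\mu_W$-measure. Thus $\mu_W$ is $\sigma$-finite on $\Ical$.

\medskip
{\it Step 2. Disintegrate $\mu$.}
Choose a Borel map $\pi:\R^n\to[0,1]$ that generates $\Ical$ up to null sets, and put
$\lambda_0=|K|+1$. By Step~1, the measure $e^{-\lambda_0|x|^2/2}\mu$ becomes a probability
measure after multiplication by a positive function of $\pi$. Disintegrating it over
$\pi$, we obtain
\[
\mu=\int\mu^y\,Q(dy),\qquad 0<\int e^{-\lambda_0|x|^2/2}d\mu^y<\infty ,
\]
where $Q$ is a probability measure and $\mu^y$ is concentrated on $\pi^{-1}(y)$.

For $\lambda>\lambda_0$, let $P^y_{\lambda,a}$ be the probability measure proportional to
$e^{-\lambda|x-a|^2/2}\mu^y$. It has Gaussian tails, and
$\Pi f=\int f\,dP^y_{\lambda,a}$ on $\pi^{-1}(y)$. Apply \eqref{eq:poinc} to $\1_Ef$ for all
$E\in\Ical$. For each compactly supported $f\in\Fcal$, we get
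\begin{equation}\label{eq:poincy}
\Var_{P^y_{\lambda,a}}(f)\le\frac1{K+\lambda}\int|\nabla f|^2\,dP^y_{\lambda,a}
\qquad\text{for $Q$-a.e.\ }y .
\end{equation}
Take $f=\chi_k\,e\cdot x$ with $e,\lambda,a$ rational, and let $k\to\infty$. By continuity
in these parameters, for $Q$-a.e.\ $y$,
\begin{equation}\label{eq:cov}
\Cov(P^y_{\lambda,a})\le(K+\lambda)^{-1}\mathrm{Id}
\qquad\text{for all }\lambda>\lambda_0,\ a\in\R^n .
\end{equation}

\medskip
{\it Step 3. Log-concavity.}
Fix such a $y$, and let
\[
w_\lambda(a)=\Bigl(\frac\lambda{2\pi}\Bigr)^{n/2}\int e^{-\lambda|x-a|^2/2}\,\mu^y(dx).
\]
Differentiating twice and using \eqref{eq:cov}, we find
\[
-D^2\log w_\lambda(a)=\lambda\,\mathrm{Id}-\lambda^2\Cov(P^y_{\lambda,a})
\ge K_\lambda\mathrm{Id},\qquad K_\lambda=\frac{K\lambda}{K+\lambda}.
\]
The log-concave measures $e^{K_\lambda|a|^2/2}w_\lambda(a)\,da$ converge vaguely to
$e^{K|x|^2/2}\mu^y$ as $\lambda\to\infty$, so the limit is log-concave. By Borell's theorem
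\cite{Bor75}, a log-concave Radon measure has a log-concave density with respect to the
Lebesgue measure on the affine hull of its support.

\medskip
{\it Step 4. The components have full dimension.}
Suppose that $\mu^y$ lies in a hyperplane for all $y$ in a set of positive $Q$-measure. The
mean and covariance of $P^y_{\lambda_0+1,0}$ are measurable in $y$. So we can choose this
hyperplane measurably, in the form $\{e(y)\cdot x=c(y)\}$ with $|e(y)|=1$. Then there is
$E\in\Ical$ of positive measure on which $c\circ\pi$ is bounded and
\[
f=\1_E\,\chi_k\bigl((e\circ\pi)\cdot x-c\circ\pi\bigr)=0\qquad\mu\text{-a.e.}
\]
By \eqref{eq:mult}, however, $|\nabla f|=1$ a.e.\ on $E\cap\{|x|<k\}$. This is a
contradiction for large $k$.

Thus, for $Q$-a.e.\ $y$, the measure $\mu^y$ is equivalent to the Lebesgue measure on a
nonempty open convex set. The measures $\mu^y$ are mutually singular, so these sets are
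disjoint. There are therefore only countably many of them, and $Q$ is purely atomic. Let
$\Omega_j$ be the sets that correspond to the atoms, and put $\Rcal=\bigcup_j\Omega_j$. We
have shown that $\mu=\1_\Rcal e^{-V}dx$, that $V-K|x|^2/2$ is convex on each $\Omega_j$, and
that $\Omega_j\in\Ical$. In particular, $V$ is locally Lipschitz. This proves (a), and it
proves (b) for $N=\infty$.

\medskip
{\it Step 5. Identify the Sobolev space.}
Fix an atom $y$, with chamber $\Omega$, and a bounded, compactly supported $f\in\Fcal$. The
smooth function $f_\lambda(a)=\int f\,dP^y_{\lambda,a}$ has gradient
$\lambda\Cov_{P^y_{\lambda,a}}(f,x)$. By \eqref{eq:poincy} and \eqref{eq:cov},
\[
|Df_\lambda(a)|^2\le\Bigl(\frac\lambda{K+\lambda}\Bigr)^2\int|\nabla f|^2\,dP^y_{\lambda,a}.
\]
The density $e^{-V}$ is positive and continuous on $\Omega$. Hence, as $\lambda\to\infty$,
$f_\lambda$ tends to $f$ and the right-hand side tends to $|\nabla f|^2$ in
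$L^1_{\rm loc}(\Omega)$. So $f\in W^{1,2}_{\rm loc}(\Omega)$ and $|Df|\le|\nabla f|$. Applying
this to $f-\chi_k\,e\cdot x$ gives $|Df-e|\le|\nabla f-e|$ a.e.\ for all $e\in\mathbb Q^n$.
Therefore $Df=\nabla f$.

It follows that $\Fcal$ is a closed subspace of $W^{1,2}(\Rcal,\mu)$. By \eqref{eq:mult},
it contains $\1_{\Omega_j}C_c^\infty(\R^n)$ for every $j$. Proposition~\ref{prop:dense} now
gives (c).

\medskip
{\it Step 6. The dimensional term.}
Let $N<\infty$. Every $u\in C_c^\infty(\Rcal)$ belongs to $\Tcal$, and
$Lu=\Delta u-DV\cdot Du$. By \eqref{eq:boch} and Bochner's formula,
\[
D^2V(Du,Du)+|D^2u|^2\ge K|Du|^2+\frac1N(\Delta u-DV\cdot Du)^2
\]
as measures on $\Rcal$. Let $A$ be the density of the absolutely continuous part of
$D^2V$. Take $u$ locally equal to quadratic polynomials with rational coefficients. By
continuity in the coefficients, at a.e.\ point we have
\[
A(e,e)+ns^2\ge K|e|^2+\frac1N(ns-DV\cdot e)^2\qquad\text{for all }e\in\R^n,\ s\in\R .
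\]
If $N>n$, the choice $s=-DV\cdot e/(N-n)$ gives
$A(e,e)\ge K|e|^2+(DV\cdot e)^2/(N-n)$. The singular part of $D^2V$ is nonnegative by
semiconvexity, so (b) follows. If $N=n$, letting $s\to\pm\infty$ gives $DV=0$, and then
$K\le0$. \qed

\section{Null capacity suffices for continuous weights, but not in general}
We begin with an observation. Suppose that $\BE(K,\infty)$ holds and that
$\Fcal\subset W^{1,2}(G,\mu)$ for an open set $G$, with $\nabla=D$. The indicator of a
chamber is locally in $\Fcal$ and has zero gradient, so it is a.e.\ constant on each
component of $G$. An open set that is contained a.e.\ in an open convex set is contained in
it. Therefore
\begin{equation}\label{eq:comp}
\text{each component of $G$ lies in a single chamber.}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:irr}]
Chambers are invariant under $T_t$, so an irreducible semigroup has only one. Part (i)
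follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:dense}. For (ii), apply
Theorem~\ref{thm:main} and \eqref{eq:comp} to $\mu=\1_Gdx$ and $\Fcal=W^{1,2}(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Put $G=\R^n\setminus\Scal$. In both parts $G$ is open and $V$ is continuous on $G$. So the
gradient is closable and $\Fcal\subset W^{1,2}(G,\mu)$.

\medskip
{\it Step 1. Continuous weights.}
If $\BE(K,N)$ holds, then $\Rcal\subset G$ by continuity, and $G\subset\Rcal$ by
\eqref{eq:comp}. So the stated conditions are necessary.

For the converse we only need to check (a). On a segment $[x,y]\subset G$, the curvature
bound gives $V\le\max\{V(x),V(y)\}+|K||x-y|^2$. As $w$ is continuous, the set
$\{y:[x,y]\subset G\}$ is therefore closed in $G$. It is also open, so it is the whole
component of $x$.

Finally, suppose that $\capa(\Scal)=0$, and let $f\in W^{1,2}(G,\mu)$ be bounded with
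bounded support. Choose $0\le g_k\le1$ equal to $1$ near $\Scal\cap\supp f$, with $g_k\to0$
in $\Fcal$. The functions $(1-g_k)f$ have compact support in $G$, so they belong to $\Fcal$
by mollification. They converge to $f$, and hence $\Fcal=W^{1,2}(G,\mu)$.

\medskip
{\it Step 2. Construct the counterexamples.}
Let $\ell=\{0\}\times[0,\infty)$. On $\R^2\setminus\ell$, define
\[
p(x_1,x_2)=\begin{cases}x_2^4/|x_1|&x_2>0,\\0&x_2\le0 .\end{cases}
\]
This function is $C^2$. For $x_2>0$, its Hessian has positive diagonal entries and
determinant $8x_2^6/x_1^4$. Thus $D^2p\ge0$ on $\R^2\setminus\ell$. Consider the two weights
\[
w=(1-p)_+\qquad\text{and}\qquad w=e^{-p},
\]
both set equal to $0$ on $\ell$. They are bounded by $1$ and continuous except at the
origin. For the first, $\Scal=\{x_2\ge0,\ |x_1|\le x_2^4\}$ and
$\Ric_3=D^2p/(1-p)\ge0$ on $G$. For the second, $\Scal=\ell$ and $\Ric_\infty=D^2p\ge0$ on
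$G$.

\medskip
{\it Step 3. Their singular sets have null capacity.}
The origin has null capacity because $w\le1$ and $n=2$. Near any other point of
$\partial\Scal$, this boundary is a smooth curve and $w\le Cd$, where
$d=\operatorname{dist}(\cdot,\Scal)$. As in \cite[Prop.\ 2.3]{ST25}, we use a logarithmic
cut-off. Let $g_s=1$ for $d\le s^2$, $g_s=\log(s/d)/\log(1/s)$ for $s^2\le d\le s$, and
$g_s=0$ for $d\ge s$. On compact sets that avoid the origin, $g_s\to0$ in $L^2(\mu)$ as
$s\to0$, and the energy of $g_s$ is $O(1/|\log s|)$. By subadditivity, $\capa(\Scal)=0$.

\medskip
{\it Step 4. Failure of $\BE(K,\infty)$.}
In both examples, $G$ is connected and its convex hull is $\R^2$. If $\BE(K,\infty)$ held,
then \eqref{eq:comp} and (a) would give $\Rcal=\R^2$. So $w$ would agree a.e.\ with a
positive continuous function. This is impossible, since $w$ is continuous and vanishes at
$(0,1)$.
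\end{proof}

\begin{remark}\label{rmk:dyson}
For the Dyson weight, $\Ric_N\ge0$ holds off the diagonals when
$N\ge n+\frac\beta2n(n-1)$, and $\capa(\Scal)=0$ when $\beta\ge1$ \cite{ST25}. When
$0<\beta<1$, the function $1/w_\beta$ is integrable near a point at which exactly two
coordinates coincide. By the Cauchy--Schwarz inequality, the elements of
$H^{1,2}(\R^n,\mu)$ are in $W^{1,1}$ near such a point, so they cannot jump across the
diagonal. Theorem~\ref{thm:cap}(i) thus gives both halves of \cite[Thm.\ 1.1]{ST25}.

If any Sobolev space over $w_\beta\,dx$ satisfies $\BE(K,\infty)$, then its chambers avoid
the zeros of $w_\beta$. Each Weyl chamber is then a union of chambers up to a null set, and
so it is invariant under the semigroup.
\end{remark}

\begin{remark}
Null capacity is not necessary, even for continuous weights. On $\R$, let $w(x)=\sqrt x$
for $x\ge0$ and $w(x)=x^2$ for $x\le0$. The origin has positive capacity, because $1/w$ is
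integrable on its right. A jump at the origin can nevertheless be approximated in
$H^{1,2}(\R,\mu)$ by interpolating on its left. So (c) holds, and $\BE(0,3)$ follows.
\end{remark}

\begin{remark}
The closedness of the full gradient in Definition~\ref{def:sob} cannot be dropped. For the
surface measure of a sphere, the relaxed energy involves only the tangential gradient, and
it satisfies $\BE(0,\infty)$. The proof of Theorem~\ref{thm:main} also uses the linear
structure of $\R^n$, and we make no claim about singular weights on curved manifolds.
\end{remark}

\end{document}
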